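# A James Theorem for Exceptional Families of Elements in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Hadjisavvas and Schaible proved, for two large classes of maps, that a variational inequality has a solution or an exceptional family of elements. In both results the intersections of the feasible set with closed balls are weakly compact. We show that, for an unbounded closed convex set in a real Banach space and any fixed base point, this property is necessary even when only constant maps are considered. We deduce this from an extension of James's theorem. Suppose that a closed convex set meets the interior of a closed ball and that their intersection is not weakly compact. Then a single functional fails to attain its supremum on this intersection and on the intersection with every larger concentric ball. Examples show that the lower bound on the radii, the use of balls and the fixed base point are all needed.

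**Key Words.** Variational inequalities, exceptional families of elements, James's theorem, weak compactness, support functions.

## 1 Introduction

Existence results for variational inequality problems (VIP) on unbounded sets are often derived from an alternative: the problem has a solution, or there is an exceptional family of elements. Bianchi, Hadjisavvas and Schaible (Ref. 1) used the duality map to define such families in every normed space. They pointed out that the older theory of completely continuous fields excludes even the constant maps in infinite dimensions, and they proved the alternative for two classes of maps which contain the constants. Both results require, directly or through reflexivity, that the truncations of the feasible set by balls be weakly compact. One may ask whether other feasible sets become tractable if more is assumed about the map.

We show that in Banach spaces they do not, as long as the base point is fixed and constant maps are allowed. On every unbounded closed convex set whose truncations are not weakly compact, some constant map has neither a solution nor an exceptional family.

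For a cone with the base point at its vertex this is immediate from James's theorem, since all truncations are homothetic. In general the truncations have different shapes, and one functional must fail to attain its supremum on all the large ones at once. Such a simultaneous statement is false for general increasing families of convex sets. Our main result is that it holds for truncations by concentric balls, starting from any ball whose interior meets the set. No separability or smoothness is assumed.

Section 2 recalls the definitions and the closest earlier results. Section 3 contains the extension of James's theorem. In Section 4 we characterize the feasible sets on which the alternative holds and test the hypotheses by examples.

## 2 Background

Throughout, $X$ is a real Banach space, $K\subseteq X$ is nonempty, closed and convex, and $\hat x\in X$ is a base point. We put $r_0=\operatorname{dist}(\hat x,K)$ and $K_r=K\cap\bar B(\hat x,r)$. For a map $T:K\rightrightarrows X^*$ we consider the problem

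$$\text{find } x\in K \text{ and } x^*\in T(x) \text{ with } \langle x^*,y-x\rangle\ge 0 \text{ for all } y\in K. \tag{VIP}$$

We write $N_K(x)$ for the normal cone and $J(x)=\{x^*:\langle x^*,x\rangle=\|x\|^2=\|x^*\|^2\}$ for the duality map.

**Definition 2.1** (Ref. 1). A family $\{x_r\}_{r>0}\subseteq K$ is an *exceptional family of elements* (EFE) for $T$ with respect to $\hat x$ if $\|x_r\|\to\infty$ as $r\to\infty$ and

$$0\in T(x_r)+\mathbb R_{++}J(x_r-\hat x)+N_K(x_r)\qquad(r>r_0).$$

We say that $T$ *satisfies the alternative at* $\hat x$ if VIP has a solution or such a family exists.

The notion originates with Smith (Ref. 2) and Isac, Bulavski and Kalashnikov (Ref. 3). Versions for variational inequalities and for multivalued maps can be found in Refs. 4 and 5.

A map $T$ is *quasimonotone* if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$ whenever $x^*\in T(x)$ and $y^*\in T(y)$. It is *upper sign-continuous* if $\sup\langle T(x),y-x\rangle\ge0$ whenever $\inf\langle T(z),y-x\rangle\ge 0$ for all $z$ in the open segment $(x,y)$. It is *regular completely upper semicontinuous* if it maps bounded sets to relatively compact sets and its graph is sequentially closed for the weak topology of $X$ and the norm topology of $X^*$.

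**Theorem 2.1** (Ref. 1, Corollaries 4.1 and 4.2). Let $K$ be unbounded and let $T$ have nonempty convex values. Then $T$ satisfies the alternative at $\hat x$ in each of the following cases:

(a) every $K_r$, $r>r_0$, is weakly compact, and $T$ is quasimonotone and upper sign-continuous with w\*-compact values;

(b) $X$ is reflexive and $T$ is regular completely upper semicontinuous.

If $K_r$ is weakly compact for one $r>r_0$, then all bounded subsets of $K$ are relatively weakly compact. Indeed, each is mapped into $K_r$ by a homothety centered at a point of $K$ in the open ball. We then call $K$ *boundedly weakly compact*.

For bounded sets, constant maps detect weak compactness.

**Theorem 2.2** (James, Ref. 6). A nonempty bounded closed convex subset of $X$ is weakly compact if every $f\in X^*$ attains its supremum on it.

This theorem has been extended in several directions. Saint Raymond (Ref. 7) obtained weak compactness of the sublevel sets of a function all of whose linear perturbations attain their minimum. Pérez-Aros and Thibault (Ref. 8) need only the perturbations in a Mackey open set. One-sided and conic versions are proved in Refs. 9 and 10. In these results the sets or functions are fixed and the functional varies. Closest to our question is the theorem of Delbaen and Orihuela (Ref. 11): for two bounded closed convex sets in a weakly sequentially complete space, neither of them weakly compact, some functional attains its supremum on neither.

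Here we need one functional for a continuum of sets with unbounded union, in an arbitrary Banach space. We follow the scheme of James and Pryce (Refs. 6 and 12), in which the functional is an infinite convex combination minus a w\*-cluster point. In that scheme each step controls only a bounded range of radii. The new ingredients, Lemmas 3.4 and 3.5, add small corrections which keep all larger radii under control. Lemma 3.2 makes these corrections compatible with the cluster point, which can be chosen only at the end.

## 3 Main Results

Our main theorem reads as follows.

**Theorem 3.1** Let $K$ be a closed convex subset of a real Banach space $X$, let $\hat x\in X$ and let $R>\operatorname{dist}(\hat x,K)$. If $K_R$ is not weakly compact, then there exists $f\in X^*$ which attains its supremum on none of the sets $K_r$, $r\ge R$.

Equivalently, $K$ is boundedly weakly compact as soon as every $f\in X^*$ attains its supremum on $K_r$ for some $r=r(f)\ge R$. For bounded $K$ and large $R$ this is Theorem 2.2.

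Until the end of the proof we assume the hypotheses of Theorem 3.1 and, after a translation, that $\hat x=0$. For $u\in X^*$ and $r>r_0$ put

$$\sigma_r(u)=\sup_{K_r}u,\qquad \sigma(u)=\sup_K u=\lim_{r\to\infty}\sigma_r(u).$$

These functions are sublinear and w\*-lower semicontinuous, and $\sigma_r$ is $r$-Lipschitz. The function $r\mapsto\sigma_r(u)$ is concave and nondecreasing. Hence, for a constant $C$ independent of $u$,

$$|\sigma_r(u)-\sigma_{r'}(u)|\le C\|u\|\,|r-r'|\qquad(r,r'\ge R).\tag{1}$$

The limit $c(u)=\lim_{r\to\infty}\sigma_r(u)/r$ exists and is nonnegative, sublinear and 1-Lipschitz. By concavity,

$$\sigma_r(u)\ge\sigma_R(u)+(r-R)c(u)\qquad(r\ge R).\tag{2}$$

For $\rho>r_0$ the set $K$ meets the interior of $\bar B(0,\rho)$. The formula for the conjugate of a sum (Ref. 13) therefore gives

$$\sigma_\rho(u)=\min_{h\in X^*}\{\sigma(h)+\rho\|u-h\|\}.\tag{3}$$

If $h$ attains this minimum and $r_0<a<\rho$, then $\sigma_a(u)\le\sigma(h)+a\|u-h\|$, and so

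$$\|u-h\|\le\frac{\sigma_\rho(u)-\sigma_a(u)}{\rho-a}.\tag{4}$$

A *blocking* of a sequence $g=(g_k)$ is a sequence whose $k$th term is a rational convex combination of $\{g_i:i\ge k\}$. For a bounded sequence in $X^*$ put

$$\Omega(g)=\bigcap_k\overline{\operatorname{co}}^{\,w^*}\{g_i:i\ge k\}.$$

This set is nonempty and w\*-compact, and it can only shrink under blocking. If $g^{n+1}$ is a blocking of $g^n$ for every $n$, then the diagonal sequence $g=(g^k_k)$ is a blocking of each $g^n$, apart from finitely many terms. Thus $\Omega(g)\subseteq\bigcap_n\Omega(g^n)$.

The first lemma is a form of Pryce's stabilization argument.

**Lemma 3.1** Let $F$ be a bounded w\*-lower semicontinuous function on $\Omega(g)$. Then $F$ is constant on $\Omega(g')$ for some blocking $g'$ of $g$.

**Proof.** Given $\varepsilon>0$, take $\omega\in\Omega(g)$ with $F(\omega)>\sup F-\varepsilon$. Take a w\*-closed convex w\*-neighborhood $U$ of $\omega$ such that $F>\sup F-\varepsilon$ on $U\cap\Omega(g)$. Some blocking $g'$ of $g$ has all its terms in $U$. Then $\Omega(g')\subseteq U\cap\Omega(g)$, so the oscillation of $F$ on $\Omega(g')$ is at most $\varepsilon$. Repeat with $\varepsilon=1/n$ and take the diagonal sequence. ■

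The next lemma provides a countable space in which the construction can be carried out before the cluster point $\omega$ is known.

**Lemma 3.2** There exist $\theta>0$, a bounded sequence $g$ in $X^*$, a countable vector space $V$ over $\mathbb Q$, a sequence $(v_k)$ in $V$, and $\mathbb Q$-linear maps $\iota_\omega:V\to X^*$, $\omega\in\Omega(g)$, with the following properties. Here $D_k$ denotes the rational convex hull of $\{v_i:i\ge k\}$.

(i) $\iota_\omega v_k=g_k-\omega$ for all $k$ and $\omega$.

(ii) For $v\in V$ and $r\ge R$, the numbers $\|\iota_\omega v\|$ and $\sigma_r(\iota_\omega v)$ do not depend on $\omega$. We may therefore write $\|v\|$, $\sigma_r(v)$, $\sigma(v)$ and $c(v)$.

(iii) For every $u\in V$ and every integer $\rho\ge R$ there is $h\in V$ with $\sigma(h)+\rho\|u-h\|=\sigma_\rho(u)$.

(iv) $\|w\|\le1$ and $\sigma_R(w)\ge\theta$ for all $w\in D_1$.

(v) Let $s\in V$, let $t>0$ be rational, and let $p=c$ or $p=\sigma_r$ with $r\ge R$. There is a number $\hat p(s,t)$ such that

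$$\delta_k:=\sup_{w\in D_k}|p(s+tw)-\hat p(s,t)|\to0\qquad(k\to\infty).$$

For $p=\sigma_r$ the convergence is uniform for $r$ in bounded intervals.

**Proof.** *Step 1: the initial sequence.* This step is classical. The w\*-closure of $K_R$ in $X^{**}$ contains a point $z\notin X$. Since $X$ is complete, $\operatorname{dist}(z,X)>2\theta$ for some $\theta>0$. Given $x_1,\dots,x_{k-1}\in K_R$, choose $f_k\in X^*$ vanishing at these points, with $\|f_k\|\le1/2$ and $\langle z,f_k\rangle>\theta$. Then choose $x_k\in K_R$ with $\langle f_i,x_k\rangle>\theta$ for $i\le k$. Thus

$$\langle f_k,x_m\rangle>\theta\quad(k\le m),\qquad \langle f_k,x_m\rangle=0\quad(k>m).\tag{5}$$

Every $\omega\in\Omega((f_k))$ has norm at most $1/2$ and vanishes at all $x_m$. Our $g$ will be a blocking of $(f_k)$, so (iv) will follow from (i) and (5).

*Step 2: the space $V$.* Let $V_0$ be the $\mathbb Q$-vector space with basis $\xi_1,\xi_2,\dots$. Obtain $V_{n+1}$ from $V_n$ by adjoining a new basis vector $h_{n,u,\rho}$ for each $u\in V_n$ and each integer $\rho\ge R$. Put $V=\bigcup_nV_n$.

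Give the $\mathbb Q$-linear maps $V_n\to X^*$ the topology of pointwise w\*-convergence. Call $(g,E)$ an *$n$-pair* if:

- $g$ is a blocking of $(f_k)$ and $E$ is a compact set of such maps;
- for each $\iota\in E$ the functional $\omega(\iota):=f_k-\iota\xi_k$ does not depend on $k$;
- $\omega(E)=\Omega(g)$.

The sequence $(f_k)$ and the maps $\xi_k\mapsto f_k-\omega$, $\omega\in\Omega((f_k))$, form a 0-pair.

Let $(g,E)$ be an $n$-pair. Consider one function $P(\iota)=p(\iota v)$, where $v\in V_n$ and $p$ is the norm or $\sigma_r$ with $r\ge R$ rational. It is bounded and lower semicontinuous on $E$. The function

$$F(\omega)=\min\{P(\iota):\iota\in E,\ \omega(\iota)=\omega\}$$

is bounded on $\Omega(g)$. It is lower semicontinuous because its sublevel sets are continuous images of compact sets. By Lemma 3.1, $F$ equals a constant $m$ on $\Omega(g')$ for some blocking $g'$. Then $g'$ and

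$$E'=\{\iota\in E:\omega(\iota)\in\Omega(g'),\ P(\iota)\le m\}$$

form an $n$-pair, and $P=m$ on $E'$.

Treat the countably many functions $P$ in succession. Let $g''$ be the diagonal sequence, and let $E''$ consist of the maps $\iota$ which belong to all the successive sets and satisfy $\omega(\iota)\in\Omega(g'')$. The fibers over each $\omega\in\Omega(g'')$ are nested nonempty compact sets. Hence $(g'',E'')$ is an $n$-pair, and every $P$ is constant on $E''$.

Now take all linear extensions $\iota$ to $V_{n+1}$ of members of $E''$ which satisfy

$$\sigma(\iota h_{n,u,\rho})+\rho\|\iota u-\iota h_{n,u,\rho}\|\le\sigma_\rho(\iota u)\qquad\text{for all }u,\rho.$$

By (3), every member of $E''$ has such an extension, and equality holds. The left side is lower semicontinuous in $\iota$ and the right side is constant, so these extensions form a closed set. By (4) this set is bounded in each coordinate, hence compact. Together with $g''$ it is an $(n+1)$-pair.

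Continue for all $n$, and let $g$ be the diagonal of the resulting sequences. For $\omega\in\Omega(g)$, the fibers over $\omega$ form an inverse system of nonempty compact Hausdorff spaces under restriction. An element of the inverse limit defines $\iota_\omega$ on $V$. Define $v_k$ from the $\xi_i$ with the coefficients that express $g_k$ in terms of the $f_i$. Then (i)–(iv) hold, where (1) extends (ii) to irrational $r$.

*Step 3: property (v).* Fix $p,s,t$ and put $m=\lim_k\inf_{w\in D_k}p(s+tw)$. Choose $w_k\in D_k$ with $p(s+tw_k)\to m$. The blocking $(w_k)$ satisfies (v) for this triple, with $\hat p(s,t)=m$. Indeed, the lower bound follows from the definition of $m$, and the upper bound from convexity.

Diagonalize over the countably many triples in which $p=c$ or $r$ is rational, and apply the same blockings to $g$. This preserves (i)–(iv). The remaining radii and the uniformity follow from (1). ■

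A *state* is a pair $(s,t)$ with $s\in V$ and $t>0$ rational. Here $s$ is the part of the functional already constructed, and $t$ is the weight still to be used. For $r\ge R$ put

$$G_r(s,t)=\hat\sigma_r(s,t)-\sigma_r(s),\qquad G_\infty(s,t)=\hat c(s,t)-c(s),$$

$$H(s,t)=\inf_{r\ge R}\frac{G_r(s,t)}{r},\qquad \mu(s,t)=\lim_{r\to\infty}\frac{G_r(s,t)}{r}.$$

The letter $r$ always denotes a finite radius. Both $\hat\sigma_r(s,t)$ and $\sigma_r(s)$ are continuous, concave and nondecreasing in $r$, so the limit exists. From (2) we get $\mu\ge G_\infty$. Our aim is to let $t$ tend to zero while $G_r/t$ stays away from zero for every fixed $r$.

**Lemma 3.3** Let $(s,t)$ be a state, let $0<\lambda<t$ be rational, and let $w\in D_k$ and $e\in V$. Put $s'=s+\lambda w+e$ and $t'=t-\lambda$. For $r\ge R$, with $\delta_k$ as in (v) for $\sigma_r,s,t$,

$$|\hat\sigma_r(s',t')-\hat\sigma_r(s,t)|\le r\|e\|+\delta_k,\tag{6}$$

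$$G_r(s',t')\ge (t'/t)\,G_r(s,t)-2r\|e\|-2\delta_k.\tag{7}$$

If $e=0$, then also $G_\infty(s',t')\ge(t'/t)G_\infty(s,t)-2\delta_k$, with $\delta_k$ taken for $c$. Finally, if $d_j\in V$ and $\|d_j-v_j\|\to0$, then

$$\liminf_{j}H(s+\lambda d_j,t')\ge\min\{(t'/t)H(s,t),\ \mu(s,t)-3\lambda\}.\tag{8}$$

**Proof.** For $i\ge k$ we have $\lambda w+t'v_i\in tD_k$, which gives (6). Since $s+\lambda w=(t'/t)s+(\lambda/t)(s+tw)$, convexity gives

$$\sigma_r(s')\le(t'/t)\sigma_r(s)+(\lambda/t)\hat\sigma_r(s,t)+r\|e\|+\delta_k.$$

Together with (6) this yields (7). The same argument applies to $c$.

By (iv) and the Lipschitz property we also have, for all $r\ge R$,

$$G_r(s',t')\ge G_r(s,t)-r(3\lambda+2\|e\|).$$

To prove (8), take $w=v_j$ and $e=\lambda(d_j-v_j)$. Use (7) on $[R,\rho]$ and the last inequality on $[\rho,\infty)$. Let first $j\to\infty$ and then $\rho\to\infty$. ■

Estimate (8) allows only steps of size comparable to $\mu$. The next lemma gives a step of fixed relative size, with a correction which is small precisely when $\mu$ is small.

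**Lemma 3.4** Let $(s,t)$ be a state with $\sigma(s)<\infty$ and $\inf_rG_r(s,t)>0$. Suppose that $\mu(s,t)<\varepsilon$ and that $r\mu(s,t)<2G_r(s,t)$ for all $r\ge R$. Then for every large $j$ there is $e_j\in V$ with $\|e_j\|<\varepsilon/2$ such that $s_j=s+(t/6)v_j+e_j$ satisfies

$$\sigma(s_j)<\infty,\qquad \inf_{r\ge R}G_r(s_j,5t/6)>0.$$

**Proof.** Write $m(r)=\hat\sigma_r(s,t)$, $G_r=G_r(s,t)$ and $\mu=\mu(s,t)$. Since $\sigma_r(s)\uparrow\sigma(s)<\infty$ and $\inf_rG_r>0$, there is $a\ge R$ with $m(a)>\sigma(s)$. Moreover,

$$\mu_\rho:=\frac{m(\rho)-m(a)}{\rho-a}\to\mu\qquad(\rho\to\infty).$$

We claim that every sufficiently large integer $\rho>2a$ satisfies $\mu_\rho<\varepsilon$ and

$$r\mu_\rho\le2G_r\qquad(R\le r\le\rho).\tag{9}$$

On $[R,2a]$ this follows from the strict inequality in the hypothesis, by continuity and compactness. On $[2a,\rho]$, concavity gives

$$G_r\ge m(r)-m(a)\ge(r-a)\mu_\rho\ge r\mu_\rho/2.$$

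Fix such a $\rho$. Put $u_j=s+tv_j$, and let $h_j$ be given by (iii) for $u_j$ and $\rho$. Set $e_j=(h_j-u_j)/6$, so that $s_j=(5s+h_j)/6$. By (4),

$$\limsup_j\|e_j\|\le\mu_\rho/6<\varepsilon/2.$$

For $R\le r\le\rho$, inequalities (7) and (9) give, uniformly in $r$ as $j\to\infty$,

$$G_r(s_j,5t/6)\ge\tfrac56G_r-\tfrac13r\mu_\rho-o(1)\ge\tfrac16G_r-o(1).$$

For $r\ge\rho$, sublinearity and the choice of $h_j$ give

$$\sigma_r(s_j)\le\sigma(s_j)\le\tfrac56\sigma(s)+\tfrac16m(\rho)-\rho\|e_j\|+o(1).$$

Monotonicity in $r$ and (6) give

$$\hat\sigma_r(s_j,5t/6)\ge\hat\sigma_\rho(s_j,5t/6)\ge m(\rho)-\rho\|e_j\|-o(1).$$

The terms $\rho\|e_j\|$ cancel on subtraction. Hence, uniformly for $r\ge\rho$,

$$G_r(s_j,5t/6)\ge\tfrac56\,(m(\rho)-\sigma(s))-o(1).$$

Since $m(\rho)\ge m(a)>\sigma(s)$, the lemma follows. ■

We now distinguish *Case A*, where $\hat c(0,1)>0$, from *Case B*, where $\hat c(0,1)=0$. A state $(s,t)$ is *admissible* if $\inf_rG_r(s,t)>0$ and, in addition,

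$$G_\infty(s,t)>0\ \text{ in Case A},\qquad \sigma(s)<\infty\ \text{ in Case B}.$$

By (iv), the state $(0,1)$ is admissible.

**Lemma 3.5** Let $(s,t)$ be admissible, $\varepsilon>0$ and $k\in\mathbb N$. Then there is an admissible state $(s',t')$ with

$$t/2\le t'\le5t/6,\qquad s'=s+(t-t')w+e,\qquad w\in D_k,\quad\|e\|<\varepsilon.$$

**Proof.** If $\mu(s,t)=0$, then we are in Case B, because $\mu\ge G_\infty$, and Lemma 3.4 applies. So let $\mu(s,t)>0$. The function $G_r(s,t)/r$ is then continuous and positive with a positive limit, so $H(s,t)>0$. Decreasing $\varepsilon$, we may assume that $H(s,t)>\varepsilon$ and, in Case A, that $G_\infty(s,t)>2\varepsilon$.

In Case A put $d_j=v_j$. In Case B we have $c(v_j)\to0$. Applying (iii) and (4) to $v_j$, with $a=R$ and $\rho$ large, we obtain $d_j\in V$ with $\sigma(d_j)<\infty$ and $\|d_j-v_j\|\to0$.

Choose $N$ with $\lambda:=t/(6N)<\varepsilon/12$, and put $t_i=t-i\lambda$. Starting from $s_0=s$, we construct admissible states $(s_i,t_i)$ such that

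$$H(s_i,t_i)>\frac{3\varepsilon t_i}{4t}\qquad\text{and, in Case A,}\qquad G_\infty(s_i,t_i)>\frac{2\varepsilon t_i}{t}.\tag{10}$$

As long as $i<N$ and $\mu(s_i,t_i)\ge\varepsilon$, put $s_{i+1}=s_i+\lambda d_j$ with $j\ge k$ large. Since $\varepsilon-3\lambda>3\varepsilon/4$, Lemma 3.3 shows that (10) persists, and the new state is admissible. We also require $\lambda\|d_j-v_j\|<\varepsilon/(2N)$.

If the process reaches $i=N$, take $(s',t')=(s_N,5t/6)$. Otherwise it stops at some $i<N$ with $\mu(s_i,t_i)<\varepsilon$. Since $t_i>5t/6$ and $\mu\ge G_\infty$, (10) excludes Case A. It also gives

$$H(s_i,t_i)>5\varepsilon/8>\mu(s_i,t_i)/2.$$

So Lemma 3.4, with $j\ge k$, applies to $(s_i,t_i)$. It yields an admissible state $(s',t')$ with $t'=5t_i/6\in[t/2,5t/6]$.

In both cases the weights given to the vectors $v_j$ add up to $t-t'$, and the corrections have total norm less than $\varepsilon$. ■

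**Proof of Theorem 3.1.** Start from $(s_0,t_0)=(0,1)$ and apply Lemma 3.5 repeatedly. We obtain admissible states with $t_n/2\le t_{n+1}\le5t_n/6$ and

$$s_{n+1}=s_n+(t_n-t_{n+1})w_n+e_n,\qquad w_n\in D_{n+1}.$$

At step $n$ we take $k$ so large and $\varepsilon$ so small that $\|e_n\|\le2^{-n}t_n$ and, for $R\le r\le R+n$,

$$|\hat\sigma_r(s_{n+1},t_{n+1})-\hat\sigma_r(s_n,t_n)|\le2^{-n}t_n,\tag{11}$$

$$\frac{G_r(s_{n+1},t_{n+1})}{t_{n+1}}\ge(1-2^{-n-1})\frac{G_r(s_n,t_n)}{t_n}.\tag{12}$$

This is possible by (6) and (7), since $\inf_rG_r(s_n,t_n)>0$ and $t_{n+1}\ge t_n/2$.

By (i), there are $b_n\in\operatorname{co}\{g_i:i>n\}$ with $\iota_\omega w_n=b_n-\omega$ for all $\omega\in\Omega(g)$. Put

$$q_n=\frac1{t_n}\sum_{i\ge n}(t_i-t_{i+1})b_i\in\overline{\operatorname{co}}\{g_i:i>n\}.$$

Now choose $\omega$ to be a w\*-cluster point of $(q_n)$. Then $\omega\in\Omega(g)$. The limit $f=\lim_n\iota_\omega s_n$ exists in norm, and

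$$\|f-\iota_\omega s_n-t_n(q_n-\omega)\|\le2^{1-n}t_n.\tag{13}$$

Fix $r\ge R$. By admissibility and (12), there is $\gamma>0$ with $G_r(s_n,t_n)\ge\gamma t_n$ for all large $n$. Since $|G_r(s_n,t_n)|\le rt_n$, we have $\hat\sigma_r(s_n,t_n)\to\sigma_r(f)$. Summing (11), we obtain for large $n$

$$\sigma_r(f)\ge\hat\sigma_r(s_n,t_n)-2^{1-n}t_n\ge\sigma_r(s_n)+(\gamma-2^{1-n})t_n.$$

Suppose that $f$ attains its supremum on $K_r$ at $x$. Then

$$\langle f-\iota_\omega s_n,x\rangle\ge\sigma_r(f)-\sigma_r(s_n)\ge(\gamma-2^{1-n})t_n.$$

By (13), $\liminf_n\langle q_n-\omega,x\rangle\ge\gamma>0$. This contradicts the choice of $\omega$. ■

**Corollary 3.1** Let $K$ be an unbounded closed convex subset of a real Banach space which is not boundedly weakly compact, and let $\hat x\in X$. Then some constant map has neither a solution of VIP nor an EFE with respect to $\hat x$.

**Proof.** Fix $R>r_0$, take $f$ from Theorem 3.1, and put $T\equiv-f$. A solution of VIP would maximize $f$ on $K$, hence on $K_r$ for all large $r$. So there is no solution.

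Suppose that $f\in\alpha J(x-\hat x)+N_K(x)$ with $x\in K$ and $\alpha>0$, and put $r=\|x-\hat x\|$. Elements of $J(x-\hat x)$ are normal to $\bar B(\hat x,r)$ at $x$, so $x$ maximizes $f$ on $K_r$. Hence $r<R$. The set of such points is bounded, and there is no EFE. ■

## 4 Applications

We first determine exactly the feasible sets to which the two parts of Theorem 2.1 extend.

**Corollary 4.1** Let $K$ be an unbounded closed convex subset of a real Banach space $X$, and fix $\hat x\in X$. The following are equivalent:

(a) $K$ is boundedly weakly compact;

(b) every quasimonotone, upper sign-continuous map with nonempty convex w\*-compact values satisfies the alternative at $\hat x$;

(c) every regular completely upper semicontinuous map with nonempty convex values satisfies the alternative at $\hat x$;

(d) every constant map satisfies the alternative at $\hat x$.

If $K$ has nonempty interior, these conditions hold if and only if $X$ is reflexive.

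**Proof.** The implication (a)⇒(b) is Theorem 2.1(a).

For (a)⇒(c), let $r>r_0$ and $x\in K_r$. The set

$$\{y\in K_r:\langle y^*,x-y\rangle\ge0\text{ for some }y^*\in T(y)\}$$

is weakly sequentially closed in $K_r$, hence weakly compact by the Eberlein–Šmulian theorem. This is the only use of reflexivity in the proof of Lemma 4.1 of Ref. 1. That proof thus gives a solution of VIP on each $K_r$. By Corollary 3.1 of Ref. 1, solvability on all the sets $K_r$ implies the alternative.

Each of (b) and (c) implies (d), and (d)⇒(a) is Corollary 3.1 above. Finally, a set with nonempty interior contains a closed ball, and a closed ball is weakly compact exactly when $X$ is reflexive. ■

Completeness is needed here. James (Ref. 14) constructed an incomplete normed space $X$ on which every functional attains its norm. For $K=X$, condition (d) then holds and (a) fails.

The next example shows that the range $r\ge R$ in Theorem 3.1 cannot be enlarged to $r>r_0$.

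**Example 4.1** Let $X=c_0\times\mathbb R$ with the maximum norm, let $\hat x=(0,-2)$, and put

$$K=\{(y+z,\tau):y\in c_0,\ z\in\ell_2,\ \|y\|_\infty+\|z\|_2^2\le\tau\}.$$

This set is convex, and it is closed because balls of $\ell_2$ are weakly compact. We have $r_0=2$ and $K_{2+\delta}=K\cap\{\tau\le\delta\}$ for $0<\delta\le1$. This set contains $\delta B_{c_0}\times\{\delta\}$, so it is not weakly compact.

Given $(u,\alpha)\in\ell_1\times\mathbb R$, choose $\delta\in(0,1]$ with $2\sqrt\delta\,\|u\|_1\le\|u\|_2$. For points of $K_{2+\delta}$,

$$\langle u,y+z\rangle\le\|u\|_1(\tau-\|z\|_2^2)+\|u\|_2\|z\|_2\le\|u\|_2\sqrt\tau.$$

Equality holds for $y=0$ and a suitable $z$. The function $\|u\|_2\sqrt\tau+\alpha\tau$ has a maximum on $[0,\delta]$. Hence every functional attains its supremum on some $K_r$ with $r>r_0$.

Nor can the balls be replaced by the sublevel sets of a continuous coercive convex function.

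**Example 4.2** Let $X=K=\ell_1$, and let $B_n$ be the unit ball of the equivalent norm

$$p_n(y)=\sum_{i\le n}|y_i|+n\sum_{i>n}|y_i|.$$

A functional $u\in\ell_\infty$ attains its supremum on $B_n$ once $\max_{i\le n}|u_i|\ge\|u\|_\infty/n$, hence for all large $n$. With $\rho_n=2^nn!$ we have $2\rho_nB_n\subseteq\rho_{n+1}B_{n+1}$. Put

$$\psi=\sup_n a_n\,(p_n/\rho_n-1)_+,$$

where the positive numbers $a_n\uparrow\infty$ are chosen so that the first $n-1$ terms are at most $a_n$ on $2\rho_nB_n$.

Only finitely many terms are nonzero on any bounded set, so $\psi$ is convex and continuous. Moreover $\{\psi\le a_n\}=2\rho_nB_n$. Thus every functional attains its supremum on sublevel sets of arbitrarily high level, although these sets are not weakly compact.

The base point in Corollary 4.1(d) cannot be allowed to depend on the map.

**Example 4.3** Let $Y$ be a nonreflexive Banach space, let $X=C(B_{Y^*},w^*)$, and let $K$ be the canonical copy of $Y$ in $X$. We show that every constant map $T\equiv-f$ satisfies the alternative at some base point.

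If $u=f|_Y$ is zero, every point of $K$ is a solution. Otherwise we may assume $\|u\|=1$. For $n\ge1$ put $\beta_n=1-2^{-n}$ and choose $z_n\in B_Y$ with $\langle u,z_n\rangle>\beta_n$. Define

$$\hat x(y^*)=-1+\sum_n(\langle y^*,z_n\rangle-\beta_n)_+\qquad(y^*\in B_{Y^*}).$$

The series converges uniformly, so $\hat x\in X$, and $\hat x\le0$. For $0<t<1$ the set $I_t=\{n:t\langle u,z_n\rangle>\beta_n\}$ is finite. Put

$$y_t=\sum_{n\in I_t}z_n,\qquad r_t=1+\sum_{n\in I_t}\beta_n.$$

Then $(y_t-\hat x)(y^*)\le r_t$, with equality at $y^*=tu$. Since $\hat x\le0$, we also have $(\hat x-y_t)(y^*)\le(y_t-\hat x)(-y^*)\le r_t$. So $\|y_t-\hat x\|=r_t$, and $r_t$ times the evaluation at $tu$ belongs to $J(y_t-\hat x)$. This evaluation agrees with $tf$ on $Y$, and $N_K(y_t)=Y^\perp$. Hence

$$f\in\mathbb R_{++}J(y_t-\hat x)+N_K(y_t).$$

As $t\uparrow1$ we have $r_t\to\infty$, so the points $y_t$ form an EFE after reparametrization.

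If affine maps are admitted, then all base points can be treated at once. This is much easier than Theorem 3.1 and needs only the classical double limit argument.

**Proposition 4.1** Let $K$ be an unbounded closed convex subset of a real Banach space which is not boundedly weakly compact. There is a monotone affine map $T:X\to X^*$ with compact linear part such that VIP has no solution, and $T$ has no EFE for any base point and any equivalent norm.

**Proof.** Take $f_k$ and $x_m$ as in (5), and let $f_0$ be a w\*-cluster point of $(f_k)$. Along a subsequence of $(x_m)$, all the limits $\alpha_k=\lim_m\langle f_k,x_m\rangle$ exist. We have $\alpha_0=0$ and $\alpha_k\ge\theta$ for $k\ge1$. Put

$$\varphi(x)=\sum_{k\ge0}2^{-k}(\langle f_k,x\rangle-\alpha_k)^2,\qquad T=\varphi'.$$

Then $T$ is monotone and affine with compact linear part, and $\inf_m\varphi(x_m)=0$.

If $\varphi(x)=0$, then $\langle f_k,x\rangle\ge\theta$ for all $k\ge1$ while $\langle f_0,x\rangle=0$, which is impossible. So for every $x$ there is $m$ with

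$$\langle T(x),x_m-x\rangle\le\varphi(x_m)-\varphi(x)<0.$$

Thus VIP has no solution on any convex subset of $K$ which contains the bounded sequence $(x_m)$. This applies to $K$, and to its intersection with every sufficiently large ball about a given point in a given equivalent norm. A member $x$ of an EFE solves VIP on $K\cap\bar B(\hat x,\|x-\hat x\|)$, so no EFE exists. ■
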